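\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\title{A Sharp Threshold for the Neural Tangent Kernel of Equilibrium Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feng and Kolter showed that the width and depth limits of the neural tangent kernel (NTK) of a ReLU deep equilibrium model commute when the weight variance satisfies $\sigma_W^2<1/8$. We let $\sigma_W^2$ approach its critical value $1$ as the width $n$ grows. Relative to its diagonal, the kernel at equilibrium agrees asymptotically with the deterministic formula if and only if $\sqrt n(1-\sigma_W^2)\to\infty$. We bound the finite-width error optimally up to a factor $\sqrt{\log n}$. The unrolled network converges to this equilibrium when $1-\sigma_W^2\geq C(\log^2n/n)^{1/3}$. In particular, the two limits commute for every fixed $\sigma_W^2<1$.
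\end{abstract}

\section{Introduction}
A deep equilibrium (DEQ) model computes its features by solving a fixed point equation, and its gradients by implicit differentiation \citep{bai}. It can be viewed as a weight-tied network of infinite depth. There are therefore two ways to attach a neural tangent kernel \citep{jacot} to it. Sending the width to infinity first gives an explicit kernel, which \citet{feng} call the \emph{DEQ-of-NTK}. Passing to the equilibrium first gives the kernel of the actual model, the \emph{NTK-of-DEQ}. Their main theorem identifies the two for $\sigma_W^2$ below $1/8$, where one layer is a contraction.

The DEQ-of-NTK, however, exists for all $\sigma_W^2<1$. The infinite-width network forgets its initial state after about $1/(1-\sigma_W^2)$ layers, and this effective depth is less than $8/7$ in the contractive range. A model that is effectively deep must have $\sigma_W^2$ close to $1$. We determine how close it can be at width $n$: the deterministic kernel is valid exactly when the effective depth is $o(\sqrt n)$.

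\section{Background and Preliminaries}
For ReLU networks with independent layers, the ratio of depth to width controls the fluctuations of the NTK \citep{hanin}. The results we know for nonlinear DEQs rely on contraction. \citet[Theorem 3.5]{feng} use it to exchange the limits of the NTK. They suggest that $1/8$ might be raised to $1/2$ and leave the gap open. \citet{gao} exchange the limits of the Gaussian process kernel under a similar condition, and \citet{ling} give finite-width bounds for that kernel when $\sigma_W^2<1/8$.

The closest work near the critical variance concerns linear models. \citet{agarwala} treat linear DEQs at each fixed $\sigma_W^2<1$. They compute a variance of order $n^{-1}(1-\sigma_W^2)^{-4}$ for the normalized squared length of the equilibrium, which already points to the scale found here. Their stability criterion for nonlinear DEQs assumes that the weights and the activation pattern are freely independent. \citet{seleznova} shows that signal energies in linear recurrences leave their infinite-width values at depth of order $\sqrt n$.

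Our proofs adapt several known ideas. Averaging over sign changes is classical for random complementarity problems \citep{todd} and was used for ecological equilibria by \citet{servan}. The Kac--Rice method has been applied to fixed points of random networks \citep{wainrib} and to non-Hermitian eigenvectors \citep{fyodorov}. We also use the weight distribution condition of \citet{hand}, and Gaussian conditioning \citep{bolthausen}, which \citet{ling} applied to DEQs.

\paragraph{Our contributions.} We give a necessary and sufficient condition on $(n,\sigma_W^2)$ for the NTK at equilibrium to match the DEQ-of-NTK, with nearly matching upper and lower bounds on the error. Existence and uniqueness of the equilibrium are proved throughout the same range. We then show that the unrolled network reaches this equilibrium for effective depths up to $n^{1/3-o(1)}$. Whether plain forward iteration converges all the way to effective depth $n^{1/2-o(1)}$ is left open.

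\subsection{Notation}
Let $\sigma(t)=\sqrt2\max(t,0)$, $\dot\sigma(t)=\sqrt2\,\mathbf 1_{t>0}$ and $D(f)=\operatorname{diag}(\dot\sigma(f))$. Unmarked norms are Euclidean or operator norms, and $*$ denotes the conjugate transpose. Inputs $x,y$ are unit vectors in $\R^m$. Constants $c,C$, and those in $O(\cdot)$, may depend on a probability exponent $K$. Unless stated otherwise they do not depend on $n$, $m$, the inputs or the variances. We always take $n$ larger than such a constant. Full proofs are in the appendix.

\section{NTK-of-DEQ near the Critical Variance}\label{sec:main}
We use the model of \citet{feng}. The readout variance only scales the kernel, so we set it to $1$.

\paragraph{DEQ-NTK initialization.} The entries of $W\in\R^{n\times n}$, $U\in\R^{n\times m}$ and $b,v\in\R^n$ are independent $\cN(0,1)$, and $\sigma_W^2+\sigma_U^2+\sigma_b^2=1$ with $0<\sigma_W<1$. Put
\[
a=\sigma_W,\quad \eps=1-\sigma_W^2,\quad A=\frac{aW}{\sqrt n},\quad
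u_x=\frac{\sigma_UUx+\sigma_bb}{\sqrt n},\quad r=\frac{\sigma_U^2x^\top y+\sigma_b^2}{\eps}.
\]
The coordinates of $u_x,u_y$ have variance $\eps/n$ and correlation $r$. The depth-$d$ network outputs $v^\top g_x^{(d)}$, where
\[
g_x^{(0)}=0,\qquad f_x^{(h)}=Ag_x^{(h-1)}+u_x,\qquad g_x^{(h)}=\sigma(f_x^{(h)}).
\]
Its empirical NTK $\Theta_n^{(d)}(x,y)$ is the inner product of the output gradients at $x$ and $y$ with respect to $(W,U,b,v)$.

An \emph{equilibrium} at $x$ is a solution of $f_x=A\sigma(f_x)+u_x$. Write $g_x=\sigma(f_x)$, $D_x=D(f_x)$ and $H_x=D_x(I-AD_x)^{-1}$. Almost surely, at every equilibrium the inverse exists and $f_x$ has no zero coordinate. Implicit differentiation gives $dg_x=H_x(dA\,g_x+du_x)$, so the NTK-of-DEQ at width $n$ is
\begin{equation}\label{eq:emp}
\Theta_n(x,y)=\big(a^2g_x^\top g_y+\eps r\big)\frac{v^\top H_xH_y^\top v}{n}+g_x^\top g_y .
\end{equation}

For $\theta\in[0,\pi]$ define
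\[
\kappa(\theta)=\frac{\sin\theta+(\pi-\theta)\cos\theta}{\pi},\quad
\Delta(\theta)=\eps+\frac{a^2\theta}{\pi},\quad
F(\theta)=\frac{(1-\theta/\pi)\cos\theta}{\Delta(\theta)}+\kappa(\theta).
\]
The DEQ-of-NTK \citep[Theorems 3.1 and 3.3]{feng} is\footnote{The last term is printed there as $\cos\theta^*$. Their finite-depth recursion gives $\kappa(\theta^*)$, the limit of $g_x^\top g_y$.}
\begin{equation}\label{eq:limit}
\Theta(x,y)=\lim_{d\to\infty}\lim_{n\to\infty}\Theta_n^{(d)}(x,y)=F(\theta^*),
\qquad \cos\theta^*=a^2\kappa(\theta^*)+\eps r .
\end{equation}
In particular $\Theta(x,x)=1+1/\eps$. When the variances depend on $n$, we evaluate $F(\theta^*)$ at those variances.

\subsection{Finite Width Approximation to DEQ-of-NTK}
\begin{theorem}\label{thm:rate}
For every $K>0$ there is $C$ such that the following holds for all $x,y$. If $n\eps^2\geq C\log n$, then with probability at least $1-n^{-K}$ there is exactly one equilibrium at each of $x,y$, and
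\begin{equation}\label{eq:rate}
|\Theta_n(x,y)-\Theta(x,y)|\leq C\,\frac{\sqrt{\log n}}{\eps\sqrt n}\;\Theta(x,x).
\end{equation}
\end{theorem}

Our main result locates the threshold with no logarithmic loss.

\begin{theorem}\label{thm:sharp}
Let the variances depend on $n$.
\begin{enumerate}
\item[(a)] Each input has exactly one equilibrium with probability at least $1-Ce^{-cn\eps^2}$.
\item[(b)] If $\eps\sqrt n\to\infty$ and $\sigma_U^2/\eps$ is bounded away from zero, then for all fixed $x,y$, equal or not,
\[
|\Theta_n(x,y)-\Theta(x,y)|\,/\,\Theta(x,x)\to0\quad\text{in probability}.
\]
\item[(c)] For every $\eps\in(0,1)$, with probability at least $1/10$ there is no equilibrium at $x$ for which
\[
\Theta_n(x,x)>\Big(1+\frac1{\eps\sqrt n}\Big)^{-1}\Theta(x,x).
\]
\end{enumerate}
Thus the conclusion of (b) fails whenever $\eps\sqrt n\not\to\infty$, however the equilibrium is selected.
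\end{theorem}

\begin{proof}[Proof sketch]
By sign symmetry, the expected number of equilibria is exactly one, and their activation pattern can be replaced by a pattern independent of the weights. This reduces a single input to the linear model of Section~\ref{sec:linear}, and gives (a) and (c). It also bounds the Jacobian determinant at equilibrium by a power of $n$. We insert that bound into a Kac--Rice formula for two equilibria and two tangent vectors. The four vectors then obey the same uniform law of large numbers as Gaussian vectors, which yields approximate closed equations for their inner products.
\end{proof}

\begin{remark}
By (c), the bound \eqref{eq:rate} is optimal in both $n$ and $\eps$ up to $\sqrt{\log n}$. Errors are measured against the diagonal, and we do not claim relative accuracy for entries much smaller than it. Theorem~\ref{thm:rate} allows arbitrarily close inputs, and a union bound extends it to polynomially many pairs.
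\end{remark}

\subsection{Exchanging the Limits}
The preceding theorems apply to any root-finding method that returns an equilibrium. We now turn to the unrolled network.

\begin{theorem}\label{thm:exchange}
For every $K>0$ there is $C$ such that, if $n\eps^3\geq C\log^2n$, then with probability at least $1-n^{-K}$ the iterates at $x,y$ converge to their unique equilibria, $\lim_{d}\Theta_n^{(d)}(x,y)=\Theta_n(x,y)$, and \eqref{eq:rate} holds. In particular, for every fixed $\sigma_W^2<1$,
\[
\lim_{n\to\infty}\lim_{d\to\infty}\Theta_n^{(d)}=\lim_{d\to\infty}\lim_{n\to\infty}\Theta_n^{(d)}\quad\text{in probability}.
\]
With the same probability, the layerwise kernel, which omits inner products between gradients from different layers, also has a depth limit satisfying \eqref{eq:rate}.
\end{theorem}

\begin{proof}[Proof sketch]
The first $T=O(\eps^{-1}\log n)$ iterates lie in a Gaussian subspace of dimension $O(T)$. On this subspace $\sigma$ is almost $1$-Lipschitz, so the increments become polynomially small. The same argument with a random test vector bounds the powers of the Jacobian. The activation pattern then freezes, and the remaining iteration is linear.
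\end{proof}

\begin{remark}
We include the layerwise kernel because \citet{feng} state their exchange theorem for it, while using the tied gradient elsewhere.
\end{remark}

\section{Case Study: Linear DEQ}\label{sec:linear}
The scale $n^{-1/2}$ is easiest to see in the linear model $v^\top(I-A)^{-1}u_x$. It comes from an inequality valid in every dimension.

\begin{lemma}\label{lem:law}
Let $B\in\R^{k\times k}$ and $w\in\R^k$ have independent $\cN(0,\tau)$ entries. Put $X=\|(I-B)^{-1}w\|^2/a^2$ and $\zeta=\|w\|^2/a^2$. For every Borel set $J\subseteq(0,\infty]$,
\[
\Prob(1/X\in J)\geq\Prob(\eps+1/\zeta-1\in J).
\]
\end{lemma}

For $B=A$ we have $\zeta\sim\chi_n^2/n$. Finite width therefore perturbs the gap $\eps$ by a random amount of order $n^{-1/2}$.

\begin{theorem}\label{thm:linear}
If $1\leq t\leq\eps\sqrt n/4$, then with probability at least $1-6e^{-ct^2}$ the NTK of the linear model differs from $r(1+1/\eps)$ by at most $Ct/(\eps^2\sqrt n)$.
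\end{theorem}

For $\sigma_b=0$ this recovers the kernel of \citet[Theorem 4.1]{feng}, without their restriction $\sigma_W^2<1/4$ or their numerical integration.

\section{Conclusion}
The deterministic NTK describes a ReLU equilibrium model exactly when the width dominates the square of the effective depth $1/(1-\sigma_W^2)$. For the unrolled network our proof needs the cube, up to logarithms, and we do not know whether this is necessary. Other activations would require a substitute for the sign symmetry of ReLU.

\appendix
\section{Details of Section~\ref{sec:main}}
Since $K$ is arbitrary, it suffices to prove failure probabilities $O(n^{-K})$. We use Lemma~\ref{lem:law}, which is proved independently in Appendix~\ref{app:linear}.

\subsection{One Input}
Write $u=u_x$. For $S\subseteq\{1,\dots,n\}$ let $D_S=\sqrt2\operatorname{diag}(\mathbf 1_S)$, $f_S=(I-AD_S)^{-1}u$ and $B=\sqrt2A_{SS}$. Listing the coordinates in $S$ first,
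\begin{equation}\label{eq:block}
AD_S=\begin{pmatrix}B&0\\ \sqrt2A_{S^cS}&0\end{pmatrix},\qquad
H_S:=D_S(I-AD_S)^{-1}=\begin{pmatrix}\sqrt2(I-B)^{-1}&0\\0&0\end{pmatrix}.
\end{equation}
Call $S$ \emph{$t$-consistent} if $[f_S]_i>0\Leftrightarrow i\in S$ for every $i$ with $|[f_S]_i|>t$. Let $Z_t$ count the coordinates with $|[f_S]_i|\leq t$. Almost surely $Z_0=0$ for all $S$, and the equilibria are exactly the $f_S$ with $S$ $0$-consistent. Under $\Prob_0$, let $S$ be uniform and independent of the weights.

\begin{lemma}\label{lem:sign}
Suppose $\Psi(S,A,u,v)\geq0$ is unchanged by $(A,u,v)\mapsto(\Lambda A\Lambda,\Lambda u,\Lambda v)$ for every diagonal sign matrix $\Lambda$. Then
\[
\E\sum_{S\ t\text{-consistent}}\Psi=\E_0[2^{Z_t}\Psi].
\]
In particular, the expected number of equilibria is one. The probability that some equilibrium has a given sign-invariant property is at most the $\Prob_0$-probability of that property.
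\end{lemma}
\begin{proof}
The transformation preserves the law of the weights and sends $f_S$ to $\Lambda f_S$. For fixed $S$, exactly $2^{Z_t}$ of the $2^n$ matrices $\Lambda$ make $S$ $t$-consistent. Average over $\Lambda$ and sum over $S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(a)]
The number $N$ of equilibria has mean one, so $\Prob(N\geq2)\leq\E(N-1)_+=\Prob(N=0)$. It remains to bound $\Prob(N=0)$.

Suppose $f=tA\sigma(f)$ has no solution with $f\neq0$ and $t\in[0,1]$. By compactness and homogeneity, $\|f-tA\sigma(f)\|/\|f\|$ is bounded away from zero. The solutions of $f=t(A\sigma(f)+u)$, $t\in[0,1]$, then form a bounded set, and Schaefer's fixed point theorem gives $N\geq1$.

Hence if $N=0$, some $AD_S$ has a real eigenvalue at least $1$ with an eigenvector that is positive exactly on $S$. Almost surely, the nonzero real eigenvalues of $AD_S$ are simple and their eigenvectors have no zero coordinate. This follows from \eqref{eq:block}, since $B$ has a density invariant under orthogonal conjugation and $A_{S^cS}$ is an independent Gaussian matrix. Exactly two sign matrices move such an eigenline into the required orthant. Averaging as in Lemma~\ref{lem:sign},
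\[
\Prob(N=0)\leq2\,\E_0\#\{\text{real eigenvalues of }W_{SS}\text{ that are at least }\sqrt{n/2}/a\}.
\]
By \citet[Section 4]{eks}, the real eigenvalues of a $k\times k$ standard Gaussian matrix have intensity
\[
\frac{\Prob(\chi_{2k-2}>\sqrt2t)}{\sqrt{2\pi}}+\frac12\,p_k(t)\,\Prob(\chi_{k-1}\leq t),\qquad t>0,
\]
where $p_k$ is the density of $\chi_k$ and $\chi_0=0$. Here $k=|S|$ is binomial, and $\sqrt k-\sqrt{n/2}\leq(k-n/2)/\sqrt{2n}$. By Hoeffding's inequality and Gaussian concentration, each of $\chi_k$ and $\chi_{2k-2}/\sqrt2$ exceeds $\sqrt{n/2}+s$ with probability at most $2e^{-cs^2}$, after averaging over $k$. Since $1/a\geq1+\eps/2$, integrating the intensity gives $\Prob(N=0)\leq Ce^{-cn\eps^2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(c), and of (b) for $x=y$]
Let $X=\|H_Su\|^2/\eps$ and $Y=\|H_S^\top v\|^2/n$. Both are sign-invariant, and at an equilibrium
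\begin{equation}\label{eq:diag}
\Theta_n(x,x)=\eps(a^2XY+X+Y).
\end{equation}
At $X=Y=1/\eps$ this equals $\Theta(x,x)$. Under $\Prob_0$, the variables $X,Y$ are i.i.d.\ given $(S,A)$. By \eqref{eq:block}, Lemma~\ref{lem:law} applies to them conditionally on $S$, with $\tau=2a^2/n$ and $\zeta=2\chi^2_{|S|}/n$. This $\zeta$ is an average of $n$ i.i.d.\ variables of mean $1$ and variance $5$. By the central limit theorem,
\[
\Prob_0(1/X\geq\eps+n^{-1/2})\geq\Prob(\zeta\leq1-n^{-1/2})\to\Prob\big(\cN(0,1)\leq-1/\sqrt5\big)>0.32 .
\]
By Jensen's inequality, both $X$ and $Y$ are at most $(\eps+n^{-1/2})^{-1}$ with $\Prob_0$-probability at least $0.32^2>1/10$. On this event \eqref{eq:diag} is at most $\Theta(x,x)/(1+1/(\eps\sqrt n))$. Lemma~\ref{lem:sign}, applied to the complementary event, proves (c).

If $\eps\sqrt n\to\infty$, then $1/\zeta-1=o_P(\eps)$, so $\eps X,\eps Y\to1$ under $\Prob_0$. By (a) and Lemma~\ref{lem:sign},
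\begin{equation}\label{eq:one}
\|g_x\|^2\to1,\qquad \eps\|H_x^\top v\|^2/n\to1\qquad\text{in probability}.
\end{equation}
With \eqref{eq:diag}, this proves (b) for $x=y$.
\end{proof}

We also need some crude polynomial bounds. The phase $\omega$ below serves only to cover the layerwise kernel.

\begin{lemma}\label{lem:crude}
For every $K$ there is $L$ such that, for $\eps\geq n^{-1/2}$ and each complex $\omega$ with $|\omega|=1$, the following hold with probability $1-O(n^{-K})$.
\begin{enumerate}
\item[(i)] $\|A\|\leq3a$ and $\|u\|\leq2$.
\item[(ii)] At every equilibrium $f_S$, both $|\det(I-\omega AD_S)|$ and $\|(I-\omega AD_S)^{-1}\|$ are at most $n^L$.
\item[(iii)] If $S$ is $n^{-L}$-consistent, then all coordinates of $f_S$ exceed $n^{-L}$ in modulus.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) is standard and fails with probability $O(e^{-cn})$. It is a sign-invariant event, and we intersect with it below.

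For (ii), Lemma~\ref{lem:sign} lets us work under $\Prob_0$. Distinct principal minors of $AD_S$ are orthogonal in $L^2$, so
\[
\E_0|\det(I-\omega AD_S)|^2=\sum_{j=0}^n\binom nj j!\,(a^2/n)^j\leq n+1,
\]
and Markov's inequality bounds the determinant. For the inverse, by \eqref{eq:block} it suffices to bound $(I-\omega B)^{-1}$. If $a\leq1/10$, then $\|B\|\leq1/2$. Otherwise we argue as in \citet{sankar}. Take the inner product of a column of $I-\omega B$ with a unit normal to the other columns. Given those columns, its real or imaginary part is Gaussian with variance at least $1/(100n)$. Its modulus is thus at most $t$ with probability at most $10t\sqrt n$. The row norms of the inverse are the reciprocals of these moduli, so $\Prob_0(\|(I-\omega B)^{-1}\|>\sqrt n/t)\leq10n^{3/2}t$.

For (iii), condition on $(S,A)$ with $\|A\|\leq3$. Then $f_S$ is Gaussian with covariance at least $\eps I/(36n)$. Write it as a $\cN(0,\eps I/(36n))$ vector plus an independent vector, and condition on the latter. The events $|[f_S]_i|\leq n^{-L}$ become independent, each with probability at most $5n^{1-L}$. With $Z=Z_{n^{-L}}$, Lemma~\ref{lem:sign} bounds the expected number of sets violating (iii) on $\{\|A\|\leq3\}$ by
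\[
\E_0\big[2^Z\mathbf 1_{Z\geq1,\,\|A\|\leq3}\big]\leq2\,\E_0\big[(2^Z-1)\mathbf 1_{\|A\|\leq3}\big]\leq2\big((1+5n^{1-L})^n-1\big).
\]
This is $O(n^{-K})$ for $L\geq K+2$.
\end{proof}

\subsection{A Law of Large Numbers for Fixed Points}
For a standard Gaussian $\gamma\in\R^\ell$, let $Q(\beta,\beta')=\E[\dot\sigma(\gamma^\top\beta)\dot\sigma(\gamma^\top\beta')\gamma\gamma^\top]$. If $\beta,\beta'\neq0$ form an angle $\theta$, integration in polar coordinates gives
\begin{equation}\label{eq:Q}
Q(\beta,\beta')=\Big(1-\frac\theta\pi\Big)I+\frac{\sin\theta}\pi R.
\end{equation}
Here $R$ is the reflection of $\operatorname{span}(\beta,\beta')$ exchanging the two directions, extended by zero. Call $\Xi\in\R^{n\times\ell}$ \emph{$\delta$-regular} if
\[
\|\Xi^\top D(\Xi\beta)D(\Xi\beta')\Xi-Q(\beta,\beta')\|\leq\delta\quad\text{for all }\beta,\beta'.
\]
This is the condition of \citet{hand}. It implies $\|D(\Xi\beta)\Xi\|\leq\sqrt{1+\delta}$. Along a segment $\beta_t$ from $\beta_0$ to $\beta_1$,
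\begin{equation}\label{eq:segment}
\sigma(\Xi\beta_1)-\sigma(\Xi\beta_0)=\int_0^1D(\Xi\beta_t)\,\Xi(\beta_1-\beta_0)\,dt,
\end{equation}
so $\beta\mapsto\sigma(\Xi\beta)$ is $\sqrt{1+\delta}$-Lipschitz. Moreover, for unit vectors $e,e'$ at angle $\theta$,
\begin{equation}\label{eq:reg}
\begin{gathered}
|\sigma(\Xi e)^\top\sigma(\Xi e')-\kappa(\theta)|\leq\delta,\qquad
\big|\|\sigma(\Xi e)\|^2-\|\sigma(\Xi e')\|^2\big|\leq2\delta\|e-e'\|,\\
\big|\|\sigma(\Xi e)-\sigma(\Xi e')\|^2-2(1-\kappa(\theta))\big|\leq\delta\|e-e'\|^2.
\end{gathered}
\end{equation}
The first bound uses $\sigma(f)=D(f)f$. The second follows by differentiating $\|\sigma(\Xi\beta_t)\|^2-\|\beta_t\|^2$. For the third, take the squared norm in \eqref{eq:segment} and compare with $Q$ inside the double integral.

\begin{lemma}\label{lem:wdc}
If $\ell\leq n^{2/5}$, an $n\times\ell$ matrix with independent $\cN(0,1/n)$ entries is $C\sqrt{\ell\log n/n}$-regular with probability at least $1-n^{-K}$.
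\end{lemma}
\begin{proof}
Write the rows as $\gamma_i/\sqrt n$ and fix a unit vector $\alpha$. The variables $Y_i=\dot\sigma(\gamma_i^\top\beta)\dot\sigma(\gamma_i^\top\beta')(\gamma_i^\top\alpha)^2$ have variance at most $12$. For $nt^2\geq96$, symmetrization with independent signs $\varsigma_i$ gives
\[
\Prob\Big(\sup_{\beta,\beta'}\Big|\frac1n\sum_iY_i-\E Y_1\Big|>t\Big)\leq4\,\Prob\Big(\sup_{\beta,\beta'}\Big|\frac1n\sum_i\varsigma_iY_i\Big|>\frac t4\Big).
\]
By Sauer's lemma, $(Y_i)_i$ takes at most $(n+1)^{2\ell}$ values as $\beta,\beta'$ vary. Gaussian concentration of the $\ell^4$ norm gives $\sum_i(\gamma_i^\top\alpha)^4\leq30n$ except with probability $e^{-\sqrt n/2}$. Hoeffding's inequality therefore bounds the right side by $8(n+1)^{2\ell}e^{-cnt^2}+4e^{-\sqrt n/2}$. Take a union bound over a $1/4$-net of at most $9^\ell$ vectors $\alpha$.
\end{proof}

The next lemma transfers regularity to solutions of a nonlinear equation. Let $\Phi:\R^6\to\R^6$ be linear on each of the four open cones given by the signs of the first two coordinates, and apply it to matrices row by row. Let $N\in\R^{n\times6}$ be independent of $A$, with independent $\cN(0,\Gamma/n)$ rows, where $\Gamma\succeq n^{-M}I$. Consider
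\begin{equation}\label{eq:system}
Z=A\Phi(Z)+N,\qquad\Sigma(Z):=a^2\Phi(Z)^\top\Phi(Z)+\Gamma.
\end{equation}
Call a solution \emph{tame} if its first two columns have no zero entry, $\|\Sigma(Z)\|\leq n^M$, and the Jacobian determinant of $Z\mapsto Z-A\Phi(Z)$ there has modulus in $(0,n^M]$.

\begin{lemma}\label{lem:transfer}
With probability at least $1-n^{-K}$, the matrix $Z\Sigma(Z)^{-1/2}$ is $\delta$-regular for every tame solution, where $\delta=C_{K,M}\sqrt{\log n/n}$.
\end{lemma}
\begin{proof}
Let $\varphi_\Sigma$ be the density of a matrix with independent $\cN(0,\Sigma/n)$ rows. Let $\mathcal B$ be the deterministic set of $Z$ with $\|\Sigma(Z)\|\leq n^M$ for which the conclusion fails. Given $A$, the map $Z\mapsto Z-A\Phi(Z)$ is linear on each of $4^n$ cells. Changing variables in each cell bounds the expected number of tame solutions in $\mathcal B$ by
\begin{equation}\label{eq:kr}
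n^M\int_{\mathcal B}\E\,\varphi_\Gamma(Z-A\Phi(Z))\,dZ=n^M\int_{\mathcal B}\varphi_{\Sigma(Z)}(Z)\,dZ.
\end{equation}
The equality holds because, for fixed $Z$, the matrix $A\Phi(Z)+N$ has density $\varphi_{\Sigma(Z)}$.

There is a set of $n^{O_M(1)}$ matrices $\Sigma_0$ such that every $\Sigma$ with $n^{-M}I\preceq\Sigma\preceq n^MI$ satisfies $\Sigma\preceq\Sigma_0$ and $\|\Sigma_0^{1/2}\Sigma^{-1/2}-I\|\leq1/n$ for one of them. To obtain it, round the entries to a sufficiently fine polynomial mesh and add seven mesh sizes to the diagonal. For such a pair,
\[
\varphi_\Sigma\leq(\det\Sigma_0/\det\Sigma)^{n/2}\varphi_{\Sigma_0}\leq e^6\varphi_{\Sigma_0}.
\]
If $\|V-I\|\leq1/n$, the signs of $\gamma^\top\beta$ and $\gamma^\top V\beta$ differ with probability $O(1/n)$. By Cauchy--Schwarz, $\|Q(V\beta,V\beta')-Q(\beta,\beta')\|=O(n^{-1/2})$. Hence $\Xi V$ is $\delta$-regular whenever $\Xi$ is $\delta/2$-regular. It follows that \eqref{eq:kr} is at most
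\[
e^6n^M\sum_{\Sigma_0}\int\mathbf 1\{Z\Sigma_0^{-1/2}\text{ is not }\delta/2\text{-regular}\}\,\varphi_{\Sigma_0}(Z)\,dZ.
\]
Apply Lemma~\ref{lem:wdc} with $\ell=6$ and a sufficiently large exponent.
\end{proof}

From now on $\xi\in\mathbb C^n$ has independent circular Gaussian entries with $\E|\xi_i|^2=1/n$, independent of the weights. We use it to read off traces and norms, through a converse to the Hanson--Wright inequality.

\begin{lemma}\label{lem:quad}
Let $G$ be a deterministic Hermitian matrix, $q\in\R$ and $s\geq5$. If $\Prob(|\xi^*G\xi-q|>t)\leq e^{-s}$, then
\[
\Big|\frac{\tr G}n-q\Big|+\frac{\sqrt s\,\|G\|_F+s\|G\|}n\leq Ct .
\]
\end{lemma}
\begin{proof}
Let $\mu$ be the vector of eigenvalues of $G/n$. The form has the law of $\sum\mu_iE_i$ with independent standard exponentials $E_i$. Subtracting an independent copy gives $Y=\sum\mu_iL_i$ with Laplace variables $L_i$, and $\Prob(|Y|>2t)\leq2e^{-s}$. By symmetry this probability is at least $\frac12e^{-2t/\|\mu\|_\infty}$, so $s\|\mu\|_\infty\leq Ct$.

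Next, $L_i$ has the law of $\sqrt{2E_i}$ times an independent standard Gaussian. So $Y$ is conditionally Gaussian with variance $2\sum\mu_i^2E_i$. By the Paley--Zygmund inequality, this variance is at least $\|\mu\|_2^2$ with probability at least $1/8$. Thus $\Prob(|\cN(0,1)|>2t/\|\mu\|_2)\leq16e^{-s}$, which gives $\sqrt s\|\mu\|_2\leq Ct$. Finally, Chebyshev's inequality gives $|\sum\mu_i-q|\leq t+2\|\mu\|_2$.
\end{proof}

\subsection{Two Inputs}
Assume $\eps\geq n^{-1/2}$ and fix $|\omega|=1$. Let $\mathcal U$ be the event that both inputs have a unique equilibrium. The index $p$ ranges over the two labels $x,y$, even if the inputs coincide. In this subsection we write $H_p=D_p(I-\omega AD_p)^{-1}$ and
\[
\Theta_n^\omega=\big(a^2g_x^\top g_y+\eps r\big)\frac{\re v^\top H_xH_y^*v}n+g_x^\top g_y,\qquad\text{so that }\Theta_n^1=\Theta_n(x,y).
\]

\paragraph{Removing degeneracy.} Take $L$ from Lemma~\ref{lem:crude}, and set $\eta=n^{-2L-4}$ and $r'=(1-\eta^2)r$. With fresh, mutually independent copies $\tilde u_p$ of $u_p$ and $\tilde\xi_p$ of $\xi$, define
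\begin{align*}
f_p'&=(I-AD_p)^{-1}\big(\sqrt{1-\eta^2}\,u_p+\eta\tilde u_p\big),& g_p'&=D_pf_p',\\
k_p&=(I-\omega AD_p)^{-1}\big(\sqrt{1-\eta^2}\,\xi+\eta\tilde\xi_p\big),& t_p&=D_pk_p.
\end{align*}
Apply Lemma~\ref{lem:crude} to both inputs with phases $1$ and $\omega$. The auxiliary Gaussian vectors have norm at most $2$ except with probability $O(e^{-cn})$. Then $\|f_p'-f_p\|\leq C\eta n^L<n^{-L}$, so $D(f_p')=D_p$ by (iii). Replacing $g_p',t_p$ by $g_p,H_p\xi$ changes these vectors and their inner products by $O(n^{-4})$, which is negligible below.

Regard $Z=(f_x',f_y',k_x,k_y)$ as a real $n\times6$ matrix. It solves \eqref{eq:system} with
\[
\Phi(Z)=\big(\sigma(f_x'),\sigma(f_y'),\omega D(f_x')k_x,\omega D(f_y')k_y\big),\qquad\Gamma\succeq\tfrac12\eps\eta^2I.
\]
The Jacobian determinant is $\prod_p\det(I-AD_p)\,|\det(I-\omega AD_p)|^2$. Hence $Z$ is tame for some $M$ depending only on $L$. By Lemma~\ref{lem:transfer}, $\Xi=Z\Sigma(Z)^{-1/2}$ is $\delta$-regular with $\delta=C\sqrt{\log n/n}$. Let $\mathcal G\subseteq\mathcal U$ be the event on which all of this holds. Then $\Prob(\mathcal U\setminus\mathcal G)=O(n^{-K})$.

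\paragraph{The closed equations.} On $\mathcal G$ write $f_p'=\Xi\beta_p$ and $k_p=\Xi\alpha_p$, where $\beta_p\in\R^6$ and $\alpha_p\in\mathbb C^6$ are formed from the columns of $\Sigma(Z)^{1/2}$. The definition of $\Sigma(Z)$ gives
\begin{equation}\label{eq:gram}
\begin{aligned}
\|\beta_p\|^2&=a^2\|g_p'\|^2+\eps,&\beta_x^\top\beta_y&=a^2g_x'^\top g_y'+\eps r',\\
\|\alpha_p\|^2&=a^2\|t_p\|^2+1,&\alpha_y^*\alpha_x&=a^2t_y^*t_x+1-\eta^2,
\end{aligned}
\end{equation}
and $\beta_q^\top\alpha_p=a^2\omega\,g_q'^\top t_p$ for all labels $p,q$. Put $s_p=\|\beta_p\|$ and $e_p=\beta_p/s_p$, and let $\vartheta$ be the angle between $e_x$ and $e_y$. The first line of \eqref{eq:gram} becomes
\begin{align}
\eps s_p^{-2}&=1-a^2\|\sigma(\Xi e_p)\|^2,\label{eq:length}\\
2(1-\cos\vartheta)&=a^2\|\sigma(\Xi e_x)-\sigma(\Xi e_y)\|^2+\eps(s_x^{-1}-s_y^{-1})^2+\frac{2\eps(1-r')}{s_xs_y}.\label{eq:angle}
\end{align}
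Let $\Pi$ project orthogonally onto $\operatorname{span}(g_x',g_y')$, and $P$ onto $\operatorname{span}(\beta_x,\beta_y)$. For all complex $c_q$ we have $a\|\sum c_qg_q'\|\leq\|\sum c_q\beta_q\|$. The formula for $\beta_q^\top\alpha_p$ therefore gives $\|P\alpha_p\|\leq a\|\Pi t_p\|$. Since $t_p=D(\Xi\beta_p)\Xi\alpha_p$, regularity and \eqref{eq:Q} imply
\[
\big|t_y^*t_x-(1-\vartheta/\pi)\,\alpha_y^*\alpha_x\big|\leq\delta\|\alpha_x\|\|\alpha_y\|+\frac{a^2\vartheta}\pi\|\Pi t_x\|\|\Pi t_y\|.
\]
Substitute \eqref{eq:gram} and divide by $1-a^2(1-\vartheta/\pi)=\Delta(\vartheta)\geq a^2\vartheta/\pi$:
\begin{equation}\label{eq:key}
\Big|t_y^*t_x-\frac{1-\vartheta/\pi}{\Delta(\vartheta)}\Big|\leq\frac{\eta^2+\delta\|\alpha_x\|\|\alpha_y\|}{\Delta(\vartheta)}+\|\Pi t_x\|\|\Pi t_y\|.
\end{equation}

Let $\mathcal F$ be generated by $A,u_x,u_y,\tilde u_x,\tilde u_y$. The quantities $H_p,\Pi,s_p,\vartheta$ are $\mathcal F$-measurable, the last two being defined by the first line of \eqref{eq:gram}. The vectors $\xi,v$ are independent of $\mathcal F$. We will use
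\begin{equation}\label{eq:norms}
\E\big[\|\Pi H_p\xi\|^2\mid\mathcal F\big]\leq\frac{2\|H_p\|^2}n,\qquad
\|H_xH_y^*\|_F^2\leq\|H_x^*H_x\|_F\|H_y^*H_y\|_F.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
We prove \eqref{eq:rate} for $\Theta_n^\omega$, with constants independent of $\omega$. Construct $\mathcal G$ with exponent $K+1$. If the constant in the hypothesis is large enough, then $\lambda=\delta/\eps$ is small, and $\Prob(\mathcal G^c)=O(n^{-K-1})$ by Theorem~\ref{thm:sharp}(a).

\emph{Step 1: the features.} On $\mathcal G$, \eqref{eq:reg} and \eqref{eq:length} give
\[
s_p=1+O(a^2\lambda),\qquad|s_x^{-1}-s_y^{-1}|\leq Ca^2\lambda\|e_x-e_y\|.
\]
Use the variable $z=1-\cos\theta$ and let $\psi(z)=z-a^2(1-\kappa(\theta))$. Then $\psi(0)=0$ and $\psi'(z)=\Delta(\theta)$. So $\psi$ is convex, and $\psi(z)/z$ is nondecreasing and at least $\eps$. Equation \eqref{eq:limit} reads $\psi(z^*)=\eps(1-r)$. Define $z'=1-\cos\theta'$ by $\psi(z')=\eps(1-r')$, and let $\hat z=1-\cos\vartheta$. By \eqref{eq:reg} and \eqref{eq:angle},
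\[
\psi(\hat z)=(1+O(a^2\lambda))\,\psi(z')+O(a^2\lambda\,\eps\hat z).
\]
The last term is $O(a^2\lambda)\psi(\hat z)$. Monotonicity of $\psi(z)/z$ now gives $\hat z=(1+O(a^2\lambda))z'$.

We have $0<z'\leq a^2+2\eps=2-a^2$. Between $z'$ and $\hat z$, therefore, $z\leq2-a^2/2$ and $\cos(\theta/2)\geq a/2$. There $d\log\theta/d\log z=\tan(\theta/2)/\theta\leq1/a$. Since $|\theta F'(\theta)|\leq C/\eps$, we get $F(\vartheta)=F(\theta')+O(\lambda/\eps)$. Also $|z'-z^*|\leq\eta^2$, so $|\theta'-\theta^*|\leq C\eta$, while $|F'|\leq C/\eps^2$. Thus
\begin{equation}\label{eq:F}
F(\vartheta)=\Theta(x,y)+O(\lambda/\eps).
\end{equation}
By \eqref{eq:reg} and \eqref{eq:gram}, moreover,
\begin{equation}\label{eq:features}
a^2g_x^\top g_y+\eps r=\cos\vartheta+O(\lambda),\qquad g_x^\top g_y=\kappa(\vartheta)+O(\lambda).
\end{equation}

\emph{Step 2: the Jacobians.} On $\mathcal G$, regularity gives $\big|\|t_p\|^2-\|\alpha_p\|^2\big|\leq\delta\|\alpha_p\|^2$. With \eqref{eq:gram} this yields $\big|\|\alpha_p\|^{-2}-\eps\big|\leq\delta$. So both $\|\alpha_p\|^2$ and $\|H_p\xi\|^2$ equal $(1+O(\lambda))/\eps$.

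By Markov's inequality, $\Prob(\mathcal G^c\mid\mathcal F)\leq1/n$ except with probability $O(n^{-K})$. Fix such a realization of $\mathcal F$. The $\mathcal F$-measurable estimates \eqref{eq:F} and \eqref{eq:features} hold for it. Lemma~\ref{lem:quad} with $s=\log n$ gives
\begin{equation}\label{eq:H}
\sqrt{\log n}\,\|H_p^*H_p\|_F+\log n\,\|H_p\|^2\leq Cn\lambda/\eps.
\end{equation}
By \eqref{eq:norms} and Markov's inequality, with conditional probability at least $1-e^{-5}$ the event $\mathcal G$ holds and the right side of \eqref{eq:key} is $O(\lambda/\eps)$. Lemma~\ref{lem:quad}, applied to the Hermitian part of $H_y^*H_x$, now gives
\[
\frac1n\re\tr(H_xH_y^*)=\frac{1-\vartheta/\pi}{\Delta(\vartheta)}+O(\lambda/\eps).
\]

\emph{Step 3: the readout.} For a real matrix $G$ independent of $v$, the Hanson--Wright inequality \citep[Theorem 6.2.1]{vershynin} gives $|v^\top Gv-\tr G|\leq C(\sqrt s\|G\|_F+s\|G\|)$ with probability at least $1-2e^{-s}$. Take $G=\re(H_xH_y^*)/n$ and $s=K\log n$. By \eqref{eq:norms} and \eqref{eq:H}, the deviation is $O(\lambda/\eps)$. With \eqref{eq:features} we obtain $\Theta_n^\omega=F(\vartheta)+O(\lambda/\eps)$. The theorem follows from \eqref{eq:F} and $\Theta(x,x)\geq1/\eps$.
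\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(b) for $x\neq y$]
Here constants may depend on the inputs and on the lower bound for $\sigma_U^2/\eps$, so $1-r=\sigma_U^2(1-x^\top y)/\eps\geq c$. Theorem~\ref{thm:rate} covers those $n$ with $\eps\geq n^{-1/4}$. We may therefore assume $\eps\to0$. Take $\omega=1$. By (a), $\Prob(\mathcal G)\to1$.

Since $1-\cos\theta^*\geq\eps(1-r)$, we have $\Delta(\theta^*)\geq c\sqrt\eps$ and $\Theta(x,y)=o(1/\eps)$. It remains to prove $\Theta_n(x,y)=o_P(1/\eps)$.

Given $\mathcal F$, the variable $\|H_p\xi\|^2$ is an average of two copies of $\|H_p^\top v\|^2/n$. By \eqref{eq:one}, $\eps\|H_p\xi\|^2\to1$ in probability. Lemma~\ref{lem:quad}, applied conditionally with $s=5$, gives
\[
\|H_p\|^2\leq\|H_p^\top H_p\|_F=o_P(n/\eps).
\]
Thus $\|\Pi t_p\|^2=o_P(1/\eps)$ by \eqref{eq:norms}. By \eqref{eq:one} and \eqref{eq:gram}, $\|\alpha_p\|^2=O_P(1/\eps)$ and $s_p\to1$ in probability. Keeping only the last term of \eqref{eq:angle} shows that $\Delta(\vartheta)\geq c\sqrt\eps$ with probability tending to one. Now \eqref{eq:key} gives
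\[
\eps|t_y^*t_x|=O_P\big((\eps+\delta)/\sqrt\eps\big)+o_P(1)=o_P(1),
\]
because $\delta/\sqrt\eps\leq Cn^{-1/4}\sqrt{\log n}$. Lemma~\ref{lem:quad} yields $\tr(H_xH_y^\top)=o_P(n/\eps)$, and \eqref{eq:norms} yields $\|H_xH_y^\top\|_F=o_P(n/\eps)$. By Chebyshev's inequality in $v$, we get $v^\top H_xH_y^\top v/n=o_P(1/\eps)$. Substitute this and \eqref{eq:one} into \eqref{eq:emp}.
\end{proof}

\subsection{The Depth Limit}
\begin{proof}[Proof of Theorem~\ref{thm:exchange}]
Fix one input and work on the event of Lemma~\ref{lem:crude}. Set
\[
M=L+2K+7,\qquad T=\lceil4M\eps^{-1}\log n\rceil,\qquad\mu=e^{-\eps/4},
\]
so that $\mu^T\leq n^{-M}$ and $2T+1\leq n^{2/5}$. Let $D=D(f^{(T)})$. Draw an independent uniform unit vector $w_0$ and put $w_j=(DA)^jw_0$.

\emph{Step 1: contraction on the visited subspace.} Apply Gram--Schmidt, in order, to $g^{(1)},\dots,g^{(T)},w_0,\dots,w_{T-1}$. If a vector is already in the preceding span, choose a new direction by a fixed measurable rule. This gives $O=[o_1,\dots,o_{2T}]$ with orthonormal columns. Each $o_j$ is determined by $u,w_0,Ao_1,\dots,Ao_{j-1}$. Given these, $A$ is still a fresh Gaussian matrix on the orthogonal complement of $o_1,\dots,o_{j-1}$, so $Ao_j\sim\cN(0,a^2I/n)$. Hence $\Xi=[u/\sqrt\eps,\ AO/a]$ has independent $\cN(0,1/n)$ entries. By Lemma~\ref{lem:wdc} and $n\eps^3\geq C\log^2n$, it is $\eps/2$-regular with probability at least $1-n^{-K}$.

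For $1\leq h\leq T+1$ and $0\leq j<T$,
\[
f^{(h)}=\Xi\begin{pmatrix}\sqrt\eps\\ aO^\top g^{(h-1)}\end{pmatrix},\qquad
Aw_j=\Xi\begin{pmatrix}0\\ aO^\top w_j\end{pmatrix}.
\]
Since $a\sqrt{1+\eps/2}\leq\mu$, regularity gives $\|g^{(h+1)}-g^{(h)}\|\leq\mu\|g^{(h)}-g^{(h-1)}\|$ and $\|w_h\|\leq\mu\|w_{h-1}\|$ for $1\leq h\leq T$. In particular $\|f^{(T+1)}-f^{(T)}\|\leq Cn^{-M}$.

\emph{Step 2: powers of the Jacobian.} The vector $w_0$ is independent of $(A,D)$. Its inner product with a top right singular vector of $(DA)^j$ has modulus below $t$ with probability at most $t\sqrt n$. Taking $t=n^{-K-2}$, with probability at least $1-n^{-K}$ we get $\|(DA)^j\|\leq n^{K+2}\mu^j$ for all $j\leq T$. Thus $\|(DA)^T\|\leq1/2$. Submultiplicativity and $(AD)^j=A(DA)^{j-1}D$ give
\begin{equation}\label{eq:powers}
\sum_{j\geq0}\|(AD)^j\|\leq CTn^{K+2}\leq n^{K+3}.
\end{equation}

\emph{Step 3: the pattern freezes.} Let $\bar f=(I-AD)^{-1}u$. Then $(I-AD)(\bar f-f^{(T)})=f^{(T+1)}-f^{(T)}$, so
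\[
\|\bar f-f^{(T)}\|\leq Cn^{K+3-M}\leq n^{-L-K-3}.
\]
The active set of $f^{(T)}$ is therefore $n^{-L}$-consistent. By Lemma~\ref{lem:crude}(iii), all coordinates of $\bar f$ exceed $n^{-L}$ in modulus, and $\bar f$ is an equilibrium. By induction, $f^{(T+j)}-\bar f=(AD)^j(f^{(T)}-\bar f)$ for all $j\geq0$. Indeed, this vector has norm at most $n^{-L}$ by \eqref{eq:powers}, so no sign changes. Hence $f^{(h)}\to\bar f$.

\emph{Step 4: the gradients.} Apply the above to both inputs. Let $D_p^{(h)}=D(f_p^{(h)})$ and $q_p^{(h)}=D_p^{(h)}A^\top D_p^{(h+1)}\cdots A^\top D_p^{(d)}v/\sqrt n$. The chain rule gives
\[
\Theta_n^{(d)}(x,y)=\sum_{h,h'=1}^d\langle q_x^{(h)},q_y^{(h')}\rangle\big(a^2\langle g_x^{(h-1)},g_y^{(h'-1)}\rangle+\eps r\big)+\langle g_x^{(d)},g_y^{(d)}\rangle.
\]
The layerwise kernel keeps only the terms $h=h'$ of the sum. For $d-j\geq T$ we have $q_p^{(d-j)}=(D_pA^\top)^jD_pv/\sqrt n$, and these vectors are absolutely summable in $j$ by \eqref{eq:powers}. The finitely many $q_p^{(h)}$ with $h<T$ tend to zero as $d\to\infty$. By dominated convergence and the Neumann series, $\Theta_n^{(d)}(x,y)\to\Theta_n(x,y)$. Theorem~\ref{thm:rate} gives uniqueness and \eqref{eq:rate}.

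By the same argument and Parseval's identity, the layerwise kernel converges to the average of $\Theta_n^\omega$ over $|\omega|=1$. On $\{\|v\|\leq2\sqrt n\}$, \eqref{eq:powers} and the resolvent identity show that $\omega\mapsto\Theta_n^\omega$ is $n^{O(1)}$-Lipschitz. We proved \eqref{eq:rate} for each $\Theta_n^\omega$ with an arbitrary probability exponent. A union bound over a polynomial grid extends it to all $\omega$ at once, and hence to the average.
\end{proof}

\section{Details of Section~\ref{sec:linear}}\label{app:linear}
\begin{proof}[Proof of Lemma~\ref{lem:law}]
For $k=0$ we have $X=\zeta=0$ and there is nothing to prove. Otherwise let $\phi_\tau$ be the $\cN(0,\tau I_k)$ density. The density of $(I-B)^{-1}w$ at $h$ is
\[
\E\big[\phi_\tau(h-Bh)\,|\det(I-B)|\big]\geq\E\big[\phi_\tau(h-Bh)\det(I-B)\big].
\]
Put $s=1+\|h\|^2$. The weight $\phi_\tau(h-Bh)$ has expectation $\phi_{\tau s}(h)$ and factorizes over the rows of $B$. Under the reweighted law, the rows are independent and $B$ has mean $hh^\top/s$. The determinant is multilinear in the rows, so the right side equals
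\[
\phi_{\tau s}(h)\det(I-hh^\top/s)=\phi_\tau(h/\sqrt s)\,s^{-k/2-1}.
\]
The map $h\mapsto\hat h=h/\sqrt s$ is a diffeomorphism onto the open unit ball, with Jacobian $s^{-k/2-1}$. Thus the density of $\hat h$ is at least $\phi_\tau$ on that ball. Finally, $1/X=a^2(\|\hat h\|^{-2}-1)$, while $\eps+1/\zeta-1=a^2(\|w\|^{-2}-1)$. The latter is positive only when $w$ lies in the ball, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Formula \eqref{eq:emp} holds with $H_x=H_y=H=(I-A)^{-1}$ and $g_p=Hu_p$. By polarization, $g_x^\top g_y=\frac\eps2\big((1+r)X_+-(1-r)X_-\big)$. Here $X_+$, $X_-$ and $\|H^\top v\|^2/n$ each have the law of $X$ in Lemma~\ref{lem:law}, with $\zeta\sim\chi_n^2/n$. With probability at least $1-2e^{-ct^2}$ we have $|1/\zeta-1|\leq2t/\sqrt n\leq\eps/2$. By the lemma, $|\eps X-1|\leq4t/(\eps\sqrt n)$ with at least this probability. Take a union bound over the three variables and substitute into \eqref{eq:emp}.
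\end{proof}

\end{document}
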